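# Multidimensional Mechanism Design: The Exact Price of Dominant Strategies for a Single Object

Claude

*Autonomous unpublished manuscript*

Belloni, Lopomo, and Wang [*Oper. Res.* **58** (2010) 1079–1089] study the sale of one object, available in several quality grades, to buyers with independent and identically distributed types. Their model lets the seller's cost depend on the winner's type. In a numerical example they find a dominant-strategy auction that is nearly optimal. This paper determines how far that finding can be extended.

With two buyers, a randomized dominant-strategy mechanism always earns at least $\pi/4$ of the optimal Bayesian profit. The constant is exact. Given at least two grades and any smooth positive density on a box, no larger fraction can be guaranteed over all smooth type-dependent costs.

With $N$ buyers, the exact guarantee is the value of a variational problem that involves only $N$. It exceeds $0.651$ for every $N$ and is below $0.721$ for large $N$. Under the same conditions, sequential posted menus guarantee exactly $1-(1-1/N)^N$, which is strictly less, and deterministic dominant-strategy mechanisms guarantee nothing. The profit guarantees also hold for constant costs, but our proofs that they are tight use type-dependent costs.

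*Subject classifications:* bidding/auctions; linear programming: infinite dimensional.

## 1. Introduction

This paper asks how much a seller must give up to make truthful bidding a dominant strategy. For a single object and independent one-dimensional private values, the answer is nothing. Manelli and Vincent (2010) showed that the interim allocation of any Bayesian mechanism can be reproduced in dominant strategies. Gershkov et al. (2013) extended this equivalence to social choice problems and showed that it can fail with multidimensional types.

Belloni et al. (2010), henceforth BLW, keep the single object but let the seller choose its quality, so that each buyer has one value per grade. They compute optimal Bayesian mechanisms with the help of Border's (1991) inequalities. In their example, which has two buyers and two grades, a dominant-strategy "exclusive buyer mechanism" comes close to the optimum. Kushnir and Michelson (2022) report a loss of about one percent for that mechanism in another example.

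With several objects, Yao (2017) gives an example in which Bayesian mechanisms earn two percent more than dominant-strategy ones. Liu et al. (2026) and the preprint *Optimal Multi-Item Auctions and the Cost of Dominant Strategies* (2026) continue the study of multi-item settings.

For one object with several grades, the best general guarantee that we know of comes from approaching the buyers in sequence. It is $1-(1-1/N)^N$, which equals $3/4$ for two buyers and decreases to $1-1/e$ (Chawla et al. 2010, Alaei et al. 2013, Alaei 2014). Table 1 compares it with our results.

**Table 1.** Guaranteed fraction of the optimal profit, with at least two grades and type-dependent costs.

| Class of mechanisms | Earlier guarantee | Present paper, for every prior in Assumption 1 |
|---|---|---|
| Deterministic dominant-strategy | none | exactly $0$ |
| Sequential posted menus | $1-(1-1/N)^N$ | exactly $1-(1-1/N)^N$ |
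| Dominant-strategy, $N=2$ | $3/4$ | exactly $\pi/4$ |
| Dominant-strategy, $N\ge3$ | $1-(1-1/N)^N$ | exactly $\kappa_N$, which is strictly larger |

Our argument has two parts. First, we offer each buyer the interim menu of an optimal Bayesian mechanism, scaled down by a factor that depends only on the other reports. Scaling of this kind underlies Alaei's (2014) reduction, which uses only each buyer's ex ante probability of winning. We use the full set of Border inequalities, and choose the factors simultaneously.

Second, we show that in the worst case nothing else helps. We construct a Bayesian mechanism that nearly exhausts the Border inequalities and that can be written as an average of incentive compatible menus only by using multiples of itself. Such indecomposable convex functions go back to Johansen (1974) and Bronshtein (1978). Their role in screening is studied by Manelli and Vincent (2007) and Lahr and Niemeyer (2024). The failure of deterministic mechanisms is in the spirit of that work and of Hart and Nisan (2019). Our main contribution is the exact guarantee for the class of all dominant-strategy mechanisms.

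Section 2 states the model. Section 3 constructs the mechanisms, and §4 shows that they cannot be improved. Section 5 discusses an example with affine costs. The appendices contain the proofs.

## 2. The Model

There are $N\ge2$ risk-neutral buyers and one object, which can be supplied in any of $J$ grades. Buyer $i$ has a type $v^i\in V=\prod_j[\underline v_j,\bar v_j]\subset\mathbb R^J_{++}$, drawn independently from $F$. Supplying grade $j$ to type $v$ costs $c_j(v)$, and we write $w_j(v)=v_j-c_j(v)$. We retain BLW's regularity conditions.

**Assumption 1.** *The prior $F$ has a twice continuously differentiable density $f$ that is bounded away from zero on $V$. The map $w:V\to\mathbb R^J_+$ is twice continuously differentiable.*

We call such a map $w$ *admissible*. For $q\in\mathbb R^J_+$, let $|q|=\sum_jq_j$.

A mechanism specifies measurable allocations $q^i\in\mathbb R^J_+$ and payments $m^i$ at every profile, with $\sum_i|q^i|\le1$. Buyer $i$ obtains $v^i\cdot q^i-m^i$. All mechanisms below are Bayesian incentive compatible and interim individually rational.

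Let $Q(v)$ denote an interim allocation and $U(v)$ an interim utility. Put $X=|Q|$ and $M(v)=v\cdot Q(v)-U(v)$. The pair $(Q,U)$ is *feasible* if $Q\ge0$, $X\le1$, $U(\underline v)=0$, and

$$U(v)-U(\hat v)\ge Q(\hat v)\cdot(v-\hat v)\quad\text{for all }v,\hat v\in V,\tag{IIC}$$

$$N\int_AX\,dF\le1-(1-F(A))^N\quad\text{for all measurable }A\subset V.\tag{B}$$

BLW (§2) show that the optimal Bayesian profit is

$$OPT(w)=\sup\{N\,\mathbb E[w\cdot Q-U]:(Q,U)\text{ feasible}\}.$$

We compare it with the profit of three classes of mechanisms.

- A mechanism is *dominant-strategy* if truthful reporting maximizes $v^i\cdot q^i-m^i$ for every profile of other reports.
- Such a mechanism is *deterministic* if every $q^i_j$ is $0$ or $1$. The exclusive buyer mechanisms, with a fixed tie-breaking rule, are of this kind.
- A *sequential posted menu mechanism* approaches each buyer at most once. The buyer chooses from a menu of priced lotteries or declines. The lottery is resolved immediately, and the process ends when the object is awarded. The order and the menus may be random and may depend on the history.

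**Definition 2.** The *guarantee* of a class at the prior $F$ is the infimum, over admissible $w$ with $OPT(w)>0$, of the supremum of profit in the class divided by $OPT(w)$.

## 3. Dominant-Strategy Approximation

Let $t_1,\dots,t_N$ be independent and uniform on $[0,1]$. If the highest $t_i$ wins, buyer $i$ has interim winning probability $t_i^{N-1}$. We ask what fraction of these probabilities can be delivered when each buyer's scaling factor must ignore his own report.

**Definition 3.** A *scaling rule* is a family of measurable functions $\lambda_i:[0,1]^{N-1}\to\mathbb R_+$ such that, almost everywhere,

$$\sum_{i=1}^Nt_i^{N-1}\lambda_i(t_{-i})\le1.\tag{1}$$

Its *value* is $\frac1N\sum_i\mathbb E\lambda_i$. Let $\kappa_N$ be the supremum of the values of scaling rules.

**Theorem 4.** *For every feasible $(Q,U)$, there is a dominant-strategy mechanism in which each buyer has interim allocation $\kappa_NQ$ and interim utility $\kappa_NU$. Truthful utility is nonnegative at every profile. In particular, dominant-strategy mechanisms guarantee at least $\kappa_N$.*

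The next result evaluates the constant. For $k=1,2,3$, put $y_k=(k/4)^{1/N}$.

**Theorem 5.** *We have $\kappa_2=\pi/4$. For every $N\ge2$,*

$$\kappa_N\ge\Big(1-\frac{0.429\,(0.533)^{1/(N-1)}}{N-1}\Big)^{N-1}>0.651,\tag{2}$$

$$\kappa_N\le1-(2y_2-1)^N-(2y_1-2y_2+2y_3-1)^N+(2y_1-2y_3+1)^N.\tag{3}$$

*Moreover, $\kappa_N>1-(1-1/N)^N$ for every $N\ge 2$, and $\limsup_N\kappa_N\le415/576<0.721$.*

For example, $0.711<\kappa_3<0.767$. With two buyers, the mechanism can be written in closed form.

**Corollary 6.** *Let $N=2$, and let $(Q,U)$ be feasible with nonnegative profit. When a buyer reports $v$ and the opponent reports $v'$, use the allocation and payment*

$$q(v,v')=\sqrt{1-X(v')^2}\;Q(v),\qquad m(v,v')=\sqrt{1-X(v')^2}\;M(v).\tag{4}$$

*This is a dominant-strategy mechanism, and it earns at least $\pi/4$ of the profit of $(Q,U)$.*

To see that (4) never oversells, write $X(v)=\sin\alpha$ and $X(v')=\sin\alpha'$ with $\alpha,\alpha'\in[0,\pi/2]$. The total probability of a sale is then $\sin(\alpha+\alpha')$.

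## 4. Limits of the Approximation

A general dominant-strategy mechanism can offer a buyer an entirely different menu for each profile of opposing reports. Our main result says that this freedom does not improve the guarantee.

**Theorem 7.** *Let $J\ge2$ and $N\ge2$, and let $F$ be any prior satisfying Assumption 1.*

1. *The guarantee of dominant-strategy mechanisms at $F$ is exactly $\kappa_N$.*
2. *The guarantee of sequential posted menu mechanisms at $F$ is exactly $1-(1-1/N)^N$.*
3. *The guarantee of deterministic dominant-strategy mechanisms at $F$ is zero.*

The proof rests on two lemmas. Let $\Gamma\subset L^2(F;\mathbb R^J)$ consist of the maps $g$ with $g\ge0$ and $|g|\le1$ that agree almost everywhere with the gradient of a convex function. The choices of a single buyer from any menu define an element of $\Gamma$. The set $\Gamma$ is convex and compact (Lemma 13).

**Lemma 8.** *Under the hypotheses of Theorem 7, for every $\beta>0$ there is a feasible pair $(Q^*,U^*)$ with the following properties.*

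*(a) If $F_1$ is the marginal distribution function of $v_1$, then $X^*=|Q^*|$ differs from $F_1(v_1)^{N-1}$ by at most $\beta$ everywhere.*

*(b) If a probability measure on $\Gamma$ has mean $\rho Q^*$ for some $\rho\ge0$, then it is concentrated on nonnegative multiples of $Q^*$.*

*(c) The map $Q^*$ takes more than $J+1$ values with positive probability.*

Property (b) is where the second grade is needed. With one grade, every allocation rule is a mixture of posted prices.

The second lemma turns an allocation that a class cannot implement into a cost function under which the class loses profit. For a possibly asymmetric mechanism, let $\bar Q=\frac1N\sum_iQ^i$ be its *average interim allocation*.

**Lemma 9.** *Let $F$ satisfy Assumption 1, and let $\mathcal K\subset\Gamma$ be closed and convex with $0\in\mathcal K$. Suppose that $(Q^*,U^*)$ is feasible, $\rho>0$, and $\rho Q^*\notin\mathcal K$. Then there is an admissible $w$ with $OPT(w)>0$ such that every mechanism with $\bar Q\in\mathcal K$ earns at most $\rho\,OPT(w)$.*

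The proof of Theorem 7 also gives a conclusion that does not mention costs. For every $\rho>\kappa_N$, there is a feasible $(Q^*,U^*)$ such that no dominant-strategy mechanism has average interim allocation $\rho Q^*$. The factor in Theorem 4 is therefore optimal at each such prior. For two buyers, the factor $1$ of Manelli and Vincent (2010) falls to $\pi/4$ when a second grade is added, and further grades do not lower it.

## 5. Discussion of a Particular Example

Theorem 7 fixes the prior and obtains the costs by a separation argument. If the prior may be chosen as well, very simple costs suffice.

**Proposition 10.** *Let $J=2$, $N\ge2$, and $\rho>\kappa_N$. There is an instance satisfying Assumption 1, with positive affine costs*

$$c_j(v)=v_j-\gamma(\bar v_j-v_j),\qquad\gamma>0,$$

*in which $OPT>0$ and every dominant-strategy mechanism earns at most $\rho\,OPT$.*

In this example most types lie near a hyperbola, and a small group lies near the top corner $\bar v$. The top group generates almost no surplus, but it collects rent by imitating the other types. This rent absorbs nearly all of their surplus.

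The seller therefore makes a profit only if the types on the hyperbola receive almost no rent, and the top group is almost indifferent among their options. These two requirements put a floor under each type's allocation, in proportion to a single scale factor. Dominant strategies impose the floors separately at each profile of opposing reports, which leads back to (1).

BLW's finding thus depends on the cost structure of their example. With their two buyers, two grades, and uniform prior, other admissible costs make the exclusive buyer mechanism earn an arbitrarily small share of the optimum. Mechanism (4) always retains $\pi/4$.

Two questions remain open. We have no closed form for $\kappa_N$ when $N\ge3$. We also do not know the best guarantee when costs are constant, which may exceed $\kappa_N$.

## Appendix A. Auxiliary Technical Results

**Lemma 11.** *There is a scaling rule that satisfies (1) everywhere and has $\lambda_i\le 1$ and $\mathbb E\lambda_i=\kappa_N$ for every $i$.*

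**Proof.** Taking $t_i$ close to $1$ in (1) shows that $\lambda_i\le1$ almost everywhere. The scaling rules therefore form a bounded, closed, convex subset of an $L^2$ space, and the supremum is attained by weak compactness. Averaging over relabelings of the buyers makes the means equal.

Average (1) over the dyadic cube of side $2^{-r}$ that contains $t$. This gives, for every $t$,

$$\sum_ix^r(t_i)\lambda_i^r(t_{-i})\le1,$$

where $x^r$ and $\lambda^r_i$ are the dyadic averages of $t_i^{N-1}$ and $\lambda_i$. Since $x^r(t_i)\to t_i^{N-1}$, the functions $\liminf_r\lambda_i^r$ satisfy (1) everywhere. They are at most $1$, and they equal $\lambda_i$ almost everywhere by martingale convergence. $\square$

The next lemma is the majorization form of Border's inequalities; see Hart and Reny (2015).

**Lemma 12.** *Let $X:V\to[0,1]$ satisfy (B), and let $t$ be uniform on $[0,1]$. Then $\mathbb E\phi(X)\le\mathbb E\phi(t^{N-1})$ for every continuous increasing convex $\phi$. Moreover, there is a randomized map from types $v$ to scores $t$ such that the score is uniform when $v\sim F$, and $\mathbb E[t^{N-1}\mid v]\ge X(v)$ for every $v$.*

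**Proof.** For $y\in\mathbb R$, apply (B) to $A=\{X>y\}$:

$$\mathbb E(X-y)^+\le\int_{1-F(A)}^1(t^{N-1}-y)\,dt\le\mathbb E(t^{N-1}-y)^+.$$

This proves the first claim.

Strassen's (1965) theorem states that bounded random variables $X,Y$ ordered in this way admit a coupling with $\mathbb E[Y\mid X]\ge X$ almost surely. Apply it with $Y=t^{N-1}$, and draw the score from its conditional law given $X(v)$. On the exceptional null set of types, assign the score $1$. $\square$

**Lemma 13.** *The set $\Gamma$ is convex and compact in $L^2(F;\mathbb R^J)$.*

**Proof.** Convexity is immediate. Given a sequence in $\Gamma$, normalize its potentials to vanish at a fixed interior point. They are uniformly Lipschitz, so a subsequence converges uniformly to a convex function. The gradients then converge almost everywhere (Rockafellar 1970, Theorem 24.5), and hence in $L^2$. $\square$

## Appendix B. Proofs of §3

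**Proof of Theorem 4.** Take the rule of Lemma 11. Given the reports, draw independent scores as in Lemma 12, and define

$$\Lambda_i(v^{-i})=\mathbb E[\lambda_i(t_{-i})\mid v^{-i}],\qquad q^i=\Lambda_iQ(v^i),\qquad m^i=\Lambda_iM(v^i).$$

By the conditional independence of the scores, at every profile

$$\sum_i|q^i|\le\mathbb E\Big[\sum_it_i^{N-1}\lambda_i(t_{-i})\,\Big|\,v^1,\dots,v^N\Big]\le1.$$

The factor $\Lambda_i$ is nonnegative and does not depend on buyer $i$'s report. By (IIC), truthful reporting is therefore dominant, and it yields $\Lambda_iU(v^i)\ge0$. Finally, $\mathbb E\Lambda_i=\kappa_N$. $\square$

**Proof of Theorem 5.**

*Two buyers.* The rule $\lambda_i(t)=\sqrt{1-t^2}$ satisfies (1) by the Cauchy–Schwarz inequality, and its value is $\pi/4$. Conversely, the rule of Lemma 11 satisfies

$$\sin\alpha\;\lambda_1(\cos\alpha)+\cos\alpha\;\lambda_2(\sin\alpha)\le1\quad\text{for all }\alpha\in[0,\pi/2].$$

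Integrating in $\alpha$ gives $2\kappa_2\le\pi/2$.

*The bound (2).* Put $n=N-1$. For $x\in[0,1]$, let $z(x)\in[0,1]$ solve $ze^{1-z}=x$. Define

$$z_i=z(t_i^n),\qquad\lambda_i=\exp\Big(-\sum_{k\ne i}z_k\Big).$$

With $Z=\sum_iz_i$, the left side of (1) equals $Ze^{1-Z}\le1$. Hence $\kappa_N\ge(\mathbb Ee^{-z_1})^n$.

Let $d\mu=(1-e^{-z(x)})\,dx/x$ on $(0,1]$. Substituting $x=ze^{1-z}$ gives

$$\int d\mu=\int_0^1(1-e^{-z})\Big(\frac1z-1\Big)dz=\sum_{k\ge1}\frac{(-1)^{k+1}}{k\cdot k!}-\frac1e<0.429,$$

$$\int x\,d\mu=1-\frac{\cosh1}{2}<0.429\times0.533.$$

The variable $t_1^n$ has density $x^{1/n-1}/n$. By Hölder's inequality,

$$1-\mathbb Ee^{-z_1}=\frac1n\int x^{1/n}d\mu\le\frac{0.429}{n}(0.533)^{1/n}.$$

This is the first inequality in (2). With $y=0.429/n$, the last expression is at most $ye^{-y/2}\le1-e^{-y}$. The bound in (2) is therefore at least $e^{-0.429}>0.651$.

*Comparison with the sequential guarantee.* For $N\ge11$, we have $1-(1-1/N)^N<0.650$. For $N=2$, we have $\pi/4>3/4$. The remaining cases are as follows.

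| $N$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Bound (2), rounded down | .711 | .690 | .680 | .674 | .670 | .667 | .665 | .664 |
| $1-(1-1/N)^N$, rounded up | .704 | .684 | .673 | .666 | .661 | .657 | .654 | .652 |

*The bound (3).* We use bitwise addition, a device that appears in the transport problem of Gladkov et al. (2019). Write each $\lfloor4t_i^N\rfloor\in\{0,1,2,3\}$ with two binary digits. Let $E$ be the event that, in both positions, the sum of the $N$ digits is odd.

Given $t_{-i}$, the event $E$ confines $t_i^N$ to one interval of length $1/4$. Hence $\mathbb E[t_i^{N-1}\mathbf 1_E\mid t_{-i}]=1/(4N)$. Multiplying (1) by $\mathbf 1_E$ and taking expectations gives $\kappa_N\le4\Pr(E)$.

Let $s_i$ and $s_i'$ equal $-1$ raised to the first and second digit, respectively. Then

$$4\cdot\mathbf 1_E=\Big(1-\prod_is_i\Big)\Big(1-\prod_is_i'\Big).$$

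The means of $s_i$, $s_i'$, and $s_is_i'$ are the three expressions in parentheses in (3). Independence now gives (3). As $N\to\infty$, its right side tends to $1-\frac14-\frac9{64}+\frac19=\frac{415}{576}$. $\square$

**Proof of Corollary 6.** Feasibility was checked after the statement, and truthfulness follows as in Theorem 4. The profit is multiplied by $\mathbb E\sqrt{1-X^2}$. This factor is at least $\pi/4$, by Lemma 12 with $\phi(x)=1-\sqrt{1-x^2}$. $\square$

## Appendix C. Proofs of §4

In this appendix we translate coordinates so that $V=\prod_j[0,b_j]$. This changes nothing in the description of mechanisms and profits by $Q$, $U$, and $w$.

**Proof of Lemma 8.**

*Construction.* Let $\tau:[0,1]\to[0,b_1]$ be the inverse of $F_1^{N-1}$. It is continuous and strictly increasing. Fix an integer $T\ge J+1$, and put $\delta=4b_1/(Tb_2)$. For $k=0,\dots,T$, define $a_k=k/T$ and

$$h_k(x)=a_kx-\int_0^{a_k}\tau(a)\,da,\qquad\ell_k(v)=h_k(v_1)+\delta\Big(v_2-\frac{b_2}2\Big)\mathbf 1\{k\text{ odd}\}.$$

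Let $g_k=\nabla\ell_k\ge0$ and $U^\circ=\max_k\ell_k$. Let $Q^\circ(v)=g_k$ for the smallest maximizing index $k$. This pair satisfies (IIC). Since $\ell_0=0$ and every $\ell_k(0)\le0$, we also have $U^\circ(0)=0$.

For $1\le k\le T-1$, let $\xi_k$ be the average of $\tau$ over $[a_{k-1},a_{k+1}]$. These numbers are strictly increasing and lie in $(0,b_1)$. Moreover,

$$h_{k+1}(x)-h_{k-1}(x)=\frac2T(x-\xi_k).\tag{5}$$

*Feasibility and (a).* Suppose that $\ell_k$ is maximal at $v$. By (5), we have $v_1\ge\xi_{k-1}\ge\tau(a_{k-2})$ if $k\ge2$, and $v_1\le\xi_{k+1}\le\tau(a_{k+2})$ if $k\le T-2$. In all cases, $a_k$ is within $2/T$ of $F_1(v_1)^{N-1}$. Hence $|Q^\circ|$ is within $\alpha=2/T+\delta$ of that quantity.

Set $(Q^*,U^*)=(Q^\circ,U^\circ)/(1+N\alpha)$. Then

$$X^*\le\frac{1}{1+N\alpha}F_1(v_1)^{N-1}+\frac{N\alpha}{1+N\alpha}\cdot\frac1N.$$

The right side is the interim probability of a mixture of two allocation rules: award the object to the highest $v_1$, or award it uniformly at random. Thus (B) holds and $X^*\le1$. Also, $X^*$ is within $(N+1)\alpha$ of $F_1(v_1)^{N-1}$, which gives (a) for large $T$.

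*The cells and (c).* Let $C_k$ be the set of interior points of $V$ at which $\ell_k$ is the unique maximum. These sets are open and convex, and they cover $V$ up to a null set.

Fix $1\le k\le T-1$, and take $v_1=\xi_k$. By (5), among indices with the parity of $k$, the unique maximizer is $k$. Among the other indices, the maximizers are exactly $k-1$ and $k+1$.

Since $h_k$ and $h_{k-1}$ differ by at most $b_1/T$ on $[0,b_1]$, some $v_2\in[b_2/4,3b_2/4]$ makes $\ell_{k-1}=\ell_k=\ell_{k+1}$. There is thus an interior point at which exactly these three functions are maximal.

Their gradients are not collinear. Near this point, the cells $C_{k-1},C_k,C_{k+1}$ are therefore three nonempty wedges, and each pair shares a boundary piece of dimension $J-1$. In particular, all $T+1$ cells have positive probability. This proves (c).

*Property (b).* Consider the continuous linear functional

$$\Phi_k(g)=\int_{C_k}\int_{C_k}(g(v)-g(v'))\cdot(v-v')\,dv\,dv'.$$

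If $g=\nabla u\in\Gamma$, the integrand is the sum of the nonnegative term $u(v)-u(v')-g(v')\cdot(v-v')$ and the same term with $v$ and $v'$ exchanged. Hence $\Phi_k(g)\ge0$, with equality only if $u$ is affine on $C_k$.

Let a random $g\in\Gamma$ have mean $\rho Q^*$. Since $\Phi_k(Q^*)=0$, almost surely $g$ equals a constant $r_k$ on each $C_k$. Since $g\ge0$ and $Q^*=0$ on $C_0$, we also have $r_0=0$ almost surely.

The potential of $g$ is continuous across cell boundaries. Therefore $r_k-r_l=\lambda_{kl}(g_k-g_l)$ for some scalar $\lambda_{kl}$ whenever $k$ and $l$ differ by one or two. For three consecutive indices, this gives

$$\lambda_{k+1,k}(g_{k+1}-g_k)+\lambda_{k,k-1}(g_k-g_{k-1})=\lambda_{k+1,k-1}(g_{k+1}-g_{k-1}).$$

The two differences on the left are linearly independent, so the three scalars agree. Consecutive triples share a pair, so all the scalars equal one number $\lambda$. Since $r_0=g_0=0$, we obtain $r_k=\lambda g_k$ for every $k$. Finally, $g\ge0$ forces $\lambda\ge0$. $\square$

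**Proof of Lemma 9.** We integrate along rays, as in Armstrong (1996). Extend $f$ by zero outside $V$, and define

$$w^0(y)=\frac{y}{f(y)}\int_0^1s^{-J-1}f(y/s)\,ds,\qquad y\in V\setminus\{0\}.$$

For bounded measurable $g$, a change of variables gives

$$\mathbb E[w^0\cdot g]=\int_0^1\mathbb E[v\cdot g(sv)]\,ds.$$

In particular, $w^0$ is integrable, and $\mathbb E[w^0\cdot\nabla u]=\mathbb Eu-u(0)$ for every Lipschitz convex $u$. Each coordinate of $w^0$ is bounded away from zero on compact subsets of the interior of $V$.

A mechanism with average interim utility $\bar U$ therefore earns

$$N\,\mathbb E[(w-w^0)\cdot\bar Q]-N\bar U(0)\le N\,\mathbb E[(w-w^0)\cdot\bar Q].\tag{6}$$

Equality holds for $(Q^*,U^*)$.

By strict separation, there is $\varphi\in L^2$ with

$$0\le\sup_{Q\in\mathcal K}\mathbb E[\varphi\cdot Q]<\rho\,\mathbb E[\varphi\cdot Q^*].\tag{7}$$

All allocations are bounded by one, so (7) survives small $L^1$ perturbations of $\varphi$. We may thus take $\varphi$ bounded, with compact support in the interior of $V$. After multiplying it by a small positive number, we have $w^0+\varphi\ge0$.

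Choose a smooth $w\ge0$ so close to $w^0+\varphi$ in $L^1$ that (7) holds with $w-w^0$ in place of $\varphi$. The conclusion follows from (6). $\square$

**Proof of Theorem 7.** In each part we construct a closed convex set $\mathcal K\subset\Gamma$ that contains $0$ and all average interim allocations of the class. We then bound the numbers $\rho$ for which $\rho Q^*\in\mathcal K$, where $Q^*$ comes from Lemma 8 with $\beta<1$.

*Part 1.* The lower bound is Theorem 4.

For the upper bound, consider all $q\in L^2(F^N;\mathbb R^{NJ})$ such that $\sum_i|q^i|\le1$ almost everywhere and $q^i(\cdot,v^{-i})\in\Gamma$ for every $i$ and almost every $v^{-i}$. This set contains every dominant-strategy allocation rule, and it is bounded and convex. It is also closed, because an $L^2$-convergent sequence has a subsequence along which almost every section converges in $L^2(F)$.

The set is therefore weakly compact. Its image $\mathcal K$ under the continuous linear map $q\mapsto\bar Q$ is closed and convex.

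Suppose that $\bar Q=\rho Q^*$. Apply Lemma 8(b) to the section $q^i(\cdot,v^{-i})$, with $i$ uniform and $v^{-i}\sim F^{N-1}$. It gives, almost everywhere,

$$q^i=\Lambda_i(v^{-i})Q^*(v^i),\qquad\sum_i\Lambda_i(v^{-i})X^*(v^i)\le1,\qquad\frac1N\sum_i\mathbb E\Lambda_i=\rho.$$

The essential supremum of $X^*$ is at least $1-\beta$, so $\Lambda_i\le1/(1-\beta)$ almost everywhere. The variables $t_i=F_1(v_1^i)$ are independent and uniform, and Lemma 8(a) yields

$$\sum_it_i^{N-1}\Lambda_i\le1+\frac{N\beta}{1-\beta}.$$

Take conditional expectations given $(t_1,\dots,t_N)$ and divide by the right side. The result is a scaling rule, so

$$\rho\le\kappa_N\Big(1+\frac{N\beta}{1-\beta}\Big).$$

For any $\rho>\kappa_N$, a small enough $\beta$ therefore gives $\rho Q^*\notin\mathcal K$. Lemma 9 completes this part.

*Part 2.* The lower bound is the known sequential argument. Take a feasible pair with nonnegative profit, and offer its menu $\{(Q(v),M(v)):v\in V\}$ to the buyers in turn. Each offer ends in a sale with probability $\mathbb EX\le1/N$. The expected number of offers is thus at least $N(1-(1-1/N)^N)$, and each earns $1/N$ of the pair's profit.

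For the upper bound, fix a sequential mechanism. The type of the buyer approached at step $s$ is independent of the history. Let $g_s(v)$ be the expected allocation at step $s$ when that type is $v$, counting zero if the step is not reached. Then

$$\bar Q=\frac1N\sum_{s=1}^Ng_s,\qquad g_s\in R_s\Gamma,\qquad R_s=1-\sum_{r<s}\mathbb E|g_r|.$$

These conditions imply $0\le R_s\le1$, and they define a compact convex set $\mathcal K$ of maps $\bar Q$.

If $\bar Q=\rho Q^*$, Lemma 8(b) shows that each $g_s$ is a multiple of $Q^*$. Since $|g_s|\le R_s$, we get $\mathbb E|g_s|\le pR_s$, where $p=\mathbb EX^*/\operatorname{ess\,sup}X^*$. Consequently,

$$\rho N\,\mathbb EX^*=1-R_{N+1}\le1-(1-p)^N.$$

As $\beta\to0$, both $\mathbb EX^*$ and $p$ tend to $1/N$. Lemma 9 now applies to every $\rho>1-(1-1/N)^N$.

*Part 3.* Never selling earns zero, so the guarantee is nonnegative.

Let $\Gamma_0$ consist of the elements of $\Gamma$ whose values are almost everywhere zero or coordinate unit vectors. It is compact. The set $\mathcal K$ of means of probability measures on $\Gamma_0$ is compact and convex. It contains the average interim allocation of every deterministic dominant-strategy mechanism.

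By Lemma 8(c), no positive multiple of $Q^*$ lies in $\Gamma_0$. By Lemma 8(b), none lies in $\mathcal K$. Lemma 9 therefore applies to every $\rho>0$. $\square$

## Appendix D. Proof of §5

**Proof of Proposition 10.**

*The instance.* Fix a large integer $T$. Put $\theta=T^{-3}$ and $V=[1,1+T^2]^2$, and write $z=\bar v-v$. For $k=1,\dots,T$, define

$$g_k=\Big(\frac kT,\frac1{kT}\Big),\qquad z_k=\frac12\Big(\frac Tk,kT\Big),\qquad p_k=\Pr\Big(\frac{k-1}T<t^{N-1}\le\frac kT\Big),$$

where $t$ is uniform. Note that $g_k\cdot z_l=\frac12(k/l+l/k)\ge1$, with equality only when $k=l$.

Let $\eta>0$ be small. Constants in $O(\cdot)$ may depend on $T$ and $N$, but not on $\eta$ or on the mechanism. The prior is a mixture of smooth components.

- With probability $\eta^2$, the type is uniform on $V$.
- With probability $(1-\eta^2)\theta$, it is within $\eta^2$ of $\bar v$. We call this the top group.
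- With probability $(1-\eta^2)(1-\theta)p_k$, it is within $\eta^2$ of $\bar v-z_k$ and strictly above that point in both coordinates. We call this group $k$.

Set $\gamma=(1+\eta)\theta/(1-\theta)$, so that $w=\gamma z$. Assumption 1 holds, and the costs are positive because $\gamma T^2<1$.

*Bayesian profit.* Consider the menu whose option $k$ has allocation $g_k$ and gives utility $1-g_k\cdot z$, together with the null option. The lowest type chooses the null option. For small $\eta$, group $k$ chooses option $k$ and obtains utility $O(\eta^2)$. The top group obtains $1-O(\eta^2)$. The profit per buyer is

$$(1-\theta)\gamma-\theta+O(\eta^2)=\theta\eta+O(\eta^2).$$

To make the menu feasible, rank the groups in the order $1,\dots,T$, followed by the other two components, and break ties at random. If $t$ is the resulting uniform quantile, the total allocation is at most $At^{N-1}+2/T$, where $A=((1-\eta^2)(1-\theta))^{1-N}$. As in Lemma 8, dividing the menu by $A+2N/T$ makes it feasible. Hence

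$$\frac{OPT}{N}\ge\frac{\theta\eta+O(\eta^2)}{A+2N/T}.\tag{8}$$

*Dominant-strategy profit.* Take a dominant-strategy mechanism with nonnegative profit. Fix buyer $i$ and the other reports, and let $(q,u)$ be that buyer's allocation and utility.

We may assume that $u(\underline v)=0$. Adding $u(\underline v)$ to the payment preserves incentives, and by interim individual rationality it does not lower expected profit. Since $u$ is nondecreasing, we then have $0\le u\le T^2$.

Put $\Lambda_i=u(\bar v)$ and $d(v)=\Lambda_i-z\cdot q(v)$. The incentive constraint of type $\bar v$ gives $d(v)\ge u(v)\ge0$. Let $d_k$ be the mean of $d$ over group $k$, and put $D_i=\sum_kp_kd_k$. Given the other reports, the profit from buyer $i$ is at most

$$(1-\theta)\gamma(\Lambda_i-D_i)-\theta\Lambda_i+O(\eta^2)\le\theta(\eta\Lambda_i-D_i)+O(\eta^2).\tag{9}$$

Total profit is nonnegative, so $\sum_i\mathbb ED_i=O(\eta)$.

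Next let $v$ belong to group $k\ge2$. Write $q(v)=(xk/T,\;y/(kT))$ and $\sigma=k/(k-1)$. The definition of $d$ gives

$$\tfrac12(x+y)=\Lambda_i-d(v)+O(\eta^2).$$

Type $\bar v-z_{k-1}$ has utility at most $d_{k-1}$. Its incentive constraint against reporting $v$ gives

$$\tfrac12(\sigma x+y/\sigma)\ge\tfrac12(x+y)-d_{k-1}-O(\eta^2).$$

Up to errors of order $d(v)+d_{k-1}+\eta^2$, these relations say that $x+y=2\Lambda_i$ and $\sigma x\ge y$. Since $2/(1+\sigma)\ge1/\sigma$, we conclude that

$$|q(v)|\ge\frac{k-1}T\Lambda_i-O(d(v)+D_i+\eta^2).\tag{10}$$

This also holds trivially for $k=1$.

Now condition on the buyers' groups, with no buyer in the uniform component. Each such profile has probability bounded away from zero as $\eta\to0$. The conditional mean of the error in (10) is therefore $O(\eta)$.

Let $\bar\Lambda_i$ be the conditional mean of $\Lambda_i$, which depends only on the opponents' groups. Taking $k=T$ in (10) gives $\bar\Lambda_i\le T/(T-1)+O(\eta)$. When the buyers belong to groups $k_1,\dots,k_N\in\{1,\dots,T\}$, feasibility and (10) then give

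$$\sum_i\frac{k_i}T\bar\Lambda_i\le1+\frac N{T-1}+O(\eta).$$

Substitute $k_i=\lceil Tt_i^{N-1}\rceil$, which has law $(p_k)$, and divide by the right side. This produces a scaling rule, whose value is at most $\kappa_N$.

Some opponent is in the top group with probability at most $N\theta$, and in the uniform component with probability $O(\eta^2)$. Consequently,

$$\frac1N\sum_i\mathbb E\Lambda_i\le\kappa_N\Big(1+\frac N{T-1}\Big)+2N\theta+O(\eta).$$

By (8) and (9), the ratio of the mechanism's profit to $OPT$ is at most

$$\Big(A+\frac{2N}T\Big)\Big[\kappa_N\Big(1+\frac N{T-1}\Big)+2N\theta\Big]+O(\eta).$$

This is below $\rho$ if we first take $T$ large and then $\eta$ small. $\square$
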